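# A short proof of the convergence rate of refitted cross validation for precision matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2020) showed that the refitted cross validation (RCV) estimator of an ultrahigh dimensional precision matrix has spectral norm error $O_P(\sqrt{k_n^3\log p/n})$, where $k_n$ is the row and column sparsity of the fitted Cholesky factors. We give a short, self-contained proof of this theorem. It uses one tail bound for sample second moments, followed by the normal equations and the Cauchy–Schwarz inequality. The same argument improves the rate to $O_P(k_n\sqrt{\log p/n})$, allows $k_n$ to grow faster, and removes the sparse eigenvalue condition.

*JEL classification:* C13, C51

*Keywords:* Cholesky decomposition; Least squares after selection; Precision matrix; Refitted cross validation

## 1. Introduction

Portfolio selection, discriminant analysis and graphical modeling all require an estimate of the precision matrix, often with dimension $p$ far above the sample size $n$. The modified Cholesky decomposition reduces this task to $p$ linear regressions (Pourahmadi, 1999). Huang et al. (2006) penalized these regressions, and Bickel and Levina (2008) banded them. Liu and Ren (2020) found the minimax rates for bandable Cholesky factors. Lee et al. (2019) derived posterior convergence rates for Gaussian data when the factor has sparse rows and columns. Building on Fan et al. (2012), Wang et al. (2020) proposed selecting each regression on one half of the sample and refitting it on the other. Their Theorem 1 gives the rate of this RCV estimator without normality or banding.

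The only proof of that theorem known to us is the original one. It writes the refitted coefficients in terms of inverse Gram matrices, which it controls by a sparse eigenvalue condition, and bounds them entrywise after conditioning on the selection half. A second chain of tail bounds, involving quadratic forms in random projection matrices, handles the residual variances.

In this paper we control all the randomness through one number, the largest error in a sample second moment. The rest of the proof is deterministic. One normal equation bounds both the Euclidean error of a row of the Cholesky factor and the error of the corresponding residual variance. Inverse Gram matrices, conditioning, tail bounds for quadratic forms and the sparse eigenvalue condition all become unnecessary. Measuring rows in Euclidean norm also saves a factor $\sqrt{k_n}$.

The individual tools are known, and our contribution is to combine them for this estimator. Least squares after selection was analyzed by Belloni and Chernozhukov (2013). Our bound for a single row is closest to the deterministic inequalities of Kuchibhotla et al. (2018, Section 3). Comparing sample and population quadratic forms through their entrywise distance is standard in Lasso theory (van de Geer and Bühlmann, 2009). The bound on a spectral norm by row lengths and column counts appears in Byrne (2002). The last step, from the factors to their product, is as in Bickel and Levina (2008) and Wang et al. (2020). We prove every step that we use.

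Section 2 defines the estimator and states the result. Section 3 discusses the assumptions. The proof is in the Appendix.

## 2. The RCV estimator and its convergence rate

Let $\mathbf x=(X_1,\ldots,X_p)^T$, $p\ge2$, have mean zero and positive definite covariance matrix $\Sigma$. Both $p$ and the law of $\mathbf x$ may depend on $n$. Write

$$\Omega=\Sigma^{-1}=\mathbf L^T\mathbf D^{-1}\mathbf L,$$

where $\mathbf L=(l_{ts})$ is lower triangular with unit diagonal and $\mathbf D=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_p^2)$. Let $\boldsymbol\ell_t^T$ be the $t$th row of $\mathbf L$, and put $\varepsilon_t=\boldsymbol\ell_t^T\mathbf x$. Since $\mathbf L\Sigma\mathbf L^T=\mathbf D$ and $\mathbf L\Sigma=\mathbf D(\mathbf L^T)^{-1}$ is upper triangular,

$$\mathrm E\,\varepsilon_t^2=\sigma_t^2,\qquad \mathrm E\,X_s\varepsilon_t=0\quad(s<t).\tag{2.1}$$

Thus $\varepsilon_t$ is the error in the linear regression of $X_t$ on its predecessors. The true model for this regression is $\mathcal D_t^*=\{s<t:l_{ts}\ne0\}$.

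### 2.1. RCV estimator

Take $n=2m$ independent copies of $\mathbf x$ and split them, independently of their values, into two halves. For $j=1,2$, half $j$ is used to select models $\mathcal D_{j,t}\subseteq\{1,\ldots,t-1\}$, $t=1,\ldots,p$. Let $\widehat{\mathrm E}_j$ denote the average over the other half, and let $\mathbf S^{(j)}=\widehat{\mathrm E}_j\,\mathbf x\mathbf x^T$.

The least squares refit of the $t$th regression minimizes $\boldsymbol\ell^T\mathbf S^{(j)}\boldsymbol\ell$ over vectors $\boldsymbol\ell$ that have $t$th coordinate $1$ and vanish outside $\mathcal D_{j,t}\cup\{t\}$. Any minimizer may be taken as the $t$th row of $\widehat{\mathbf L}^{(j)}$. The minimum, which is the mean squared residual, is the $t$th entry of the diagonal matrix $\widehat{\mathbf D}^{(j)}$. The estimator of Wang et al. (2020) is

$$\widehat\Omega=\widehat{\mathbf L}^T\widehat{\mathbf D}^{-1}\widehat{\mathbf L},\qquad
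\widehat{\mathbf L}=\frac{\widehat{\mathbf L}^{(1)}+\widehat{\mathbf L}^{(2)}}2,\qquad
\widehat{\mathbf D}=\frac{\widehat{\mathbf D}^{(1)}+\widehat{\mathbf D}^{(2)}}2.\tag{2.2}$$

### 2.2. Asymptotic properties

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual vector norms and $\|\cdot\|$ for the spectral norm. Let $k_n\ge1$ be the largest number of nonzero entries in a row or column of $\widehat{\mathbf L}^{(1)}$ or $\widehat{\mathbf L}^{(2)}$. It may be random. As in the original proof (Wang et al., 2020, display (A.19)), every refitted coefficient counts as a nonzero entry; Section 3 comments on this convention. Hence, for all $j,s,t$,

$$|\mathcal D_{j,t}|\le k_n,\qquad |\{t':s\in\mathcal D_{j,t'}\}|\le k_n.\tag{2.3}$$

We use two of the three conditions of Wang et al. (2020) and keep their labels. The constants do not depend on $n$.

**(A1)** For some $c_0,T>0$, we have $\mathrm Ee^{\tau X_t^2}\le c_0$ and $\mathrm Ee^{\tau\varepsilon_t^2}\le c_0$ for all $t$ and all $|\tau|<T$.

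**(A3)** For some $\epsilon_0>0$, the eigenvalues of $\Omega$, and hence those of $\Sigma$, lie in $[\epsilon_0^{-1},\epsilon_0]$.

Their Condition (A2), a lower bound on the sparse eigenvalues of the sample Gram matrix, is not needed.

**Theorem 1.** *Assume (A1) and (A3). Suppose that $P(\mathcal D_{j,t}\supseteq\mathcal D_t^*\text{ for all }j,t)\to1$ and that $k_n\sqrt{\log p/n}\to0$ in probability. Then*

$$\|\widehat\Omega-\Omega\|=O_P\left(k_n\sqrt{\frac{\log p}{n}}\right).\tag{2.4}$$

**Corollary 1** (Wang et al., 2020, Theorem 1, without (A2)). *Assume (A1), (A3) and $P(\mathcal D_{j,t}\supseteq\mathcal D_t^*)=1$ for all $j,t$. Let $\log p=O(n^\gamma)$ with $\gamma\in[0,1)$, and let $k_n=O\big((n/\log p)^{1/[3(1+\alpha)]}\big)$ with $\alpha>0$. Then*

$$\|\widehat\Omega-\Omega\|=O_P\left(\sqrt{\frac{k_n^3\log p}{n}}\right).\tag{2.5}$$

The corollary follows at once. Its hypotheses give $k_n\sqrt{\log p/n}=O\big((\log p/n)^{1/6}\big)\to0$, so Theorem 1 applies, and $k_n\le k_n^{3/2}$.

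The two rates differ for the following reason. The original proof bounds each entry of $\widehat{\mathbf L}^{(j)}-\mathbf L$ at the order $\sqrt{k_n\log p/n}$, and passing to the spectral norm costs a factor $k_n$. We obtain the same order for the Euclidean length of a whole row, and the passage then costs only $\sqrt{k_n}$.

## 3. Discussions

*Condition (A2).* This condition asks that, with probability one, the sample Gram matrix of any $\eta_n$ or fewer predictors have smallest eigenvalue at least $\lambda_0>0$. Removing it matters, because it cannot hold as stated when $\eta_n\ge2$ and $p\ge3$. To see this, choose a unit vector $(v_1,v_2)$ orthogonal to a point in the support of $(X_1,X_2)$. With positive probability, all $n$ observations satisfy $(v_1X_1+v_2X_2)^2<\lambda_0$.

*Sample splitting.* Our proof never uses the independence of the selection and refitting data. The rate (2.4) therefore also holds when both steps use the same data, provided the selected models satisfy the hypotheses. The bias reduction that motivates RCV is not visible in this rate.

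*The count $k_n$.* Suppose that $\mathbf x$ has a density and $|\mathcal D_{j,t}|\le m$. Given the selection half, each refitted coefficient is a rational function of the other half and is not identically zero. It is thus nonzero almost surely, and the convention in Section 2.2 changes nothing. For other laws, a refitted coefficient can be exactly zero. The next example, which plays no part in the proof, shows why it should still be counted.

**Example 3.1.** Let $q=\lfloor n^{7/8}\rfloor$, $p=2q$ and $\theta=n^{-9/8}$. Let $\mathbf A$ be the $q\times q$ matrix with all entries $\theta$, so that $\|\mathbf A\|\sim n^{-1/4}$. With probability $\theta$, let $\mathbf x=\pm(1,\ldots,1)^T$ with a fair sign. Otherwise let $\mathbf x$ be $(\mathbf g,\mathbf 0)$ or $(\mathbf 0,\mathbf h)$ with equal probability. Here $\mathbf g$ and $\mathbf h$ are centered normal with covariance matrices $2(\mathbf I-\mathbf A)/(1-\theta)$ and $2(\mathbf I-\mathbf A+\mathbf A^2)/(1-\theta)$. Then

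$$\Sigma=\begin{pmatrix}\mathbf I&\mathbf A\\ \mathbf A&\mathbf I+\mathbf A^2\end{pmatrix},\qquad
\mathbf L=\begin{pmatrix}\mathbf I&\mathbf 0\\-\mathbf A&\mathbf I\end{pmatrix},\qquad \mathbf D=\mathbf I.$$

Condition (A3) holds. So does (A1), because each $X_t$ and $\varepsilon_t$ is a mixture of a variable bounded by one and centered normal variables of bounded variance.

Select the true models. With probability tending to one, no observation equals $\pm(1,\ldots,1)^T$ and each half contains at least $q$ observations of type $(\mathbf g,\mathbf 0)$. All refitted coefficients are then zero, so $\widehat\Omega$ is diagonal and $\|\widehat\Omega-\Omega\|\ge\|\mathbf A\|\gg\sqrt{\log p/n}$. Ignoring these coefficients would give $k_n=1$ on this event, and both (2.4) and (2.5) would fail.

## Appendix

Put $r=\sqrt{\log p/n}$ and

$$\delta=\max_{j=1,2}\ \max_{V,W\in\{X_1,\ldots,X_p,\varepsilon_1,\ldots,\varepsilon_p\}}\big|\widehat{\mathrm E}_j\,VW-\mathrm E\,VW\big|.$$

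The first lemma is the usual Chernoff bound. The second is deterministic.

**Lemma A.1.** *If (A1) holds and $r\to0$, then $\delta=O_P(r)$.*

**Proof.** Let $Y=\pm VW$, $\tau=T/2$ and $b=4c_0/\tau^2$. Since $|Y|\le(V^2+W^2)/2$, the Cauchy–Schwarz inequality gives $\mathrm Ee^{\tau|Y|}\le c_0$. For all real $y$ we have $e^y\le1+y+\tfrac12y^2e^{|y|}$ and $\tfrac12y^2\le4\tau^{-2}e^{\tau|y|/2}$. Hence, once $r\le\tau/2$,

$$\mathrm Ee^{rY}\le1+r\,\mathrm EY+br^2\le\exp(r\,\mathrm EY+br^2).$$

By independence and Markov's inequality,

$$P\big(\widehat{\mathrm E}_jY-\mathrm EY>Mr\big)\le e^{-(M-b)mr^2}=p^{-(M-b)/2}.$$

Summing over $j$, $V$, $W$ and the sign gives $P(\delta>Mr)\le16\,p^{2-(M-b)/2}$. Since $p\ge2$, this tends to zero as $M\to\infty$, uniformly in $n$. $\square$

**Lemma A.2.** *Assume (A3). Whenever $\mathcal D_{j,t}\supseteq\mathcal D_t^*$ for all $t$ and $2\epsilon_0k_n\delta\le1$,*

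$$\|\widehat{\mathbf D}^{(j)}-\mathbf D\|\le2\delta,\qquad\|\widehat{\mathbf L}^{(j)}-\mathbf L\|\le2\epsilon_0k_n\delta.$$

**Proof.** Write $\mathbf S=\mathbf S^{(j)}$, and let $(\boldsymbol\ell_t+\mathbf u_t)^T$ be the $t$th row of $\widehat{\mathbf L}^{(j)}$. Since $\mathcal D_{j,t}\supseteq\mathcal D_t^*$, the error $\mathbf u_t$ is supported on $\mathcal D_{j,t}$. In particular, $\|\mathbf u_t\|_1\le\sqrt{k_n}\,\|\mathbf u_t\|_2$.

The normal equations say that $\mathbf S(\boldsymbol\ell_t+\mathbf u_t)$ vanishes on $\mathcal D_{j,t}$. For $s<t$, the $s$th coordinate of $\mathbf S\boldsymbol\ell_t$ is $\widehat{\mathrm E}_jX_s\varepsilon_t$, which is at most $\delta$ in absolute value by (2.1). Therefore

$$\mathbf u_t^T\mathbf S\mathbf u_t=-\mathbf u_t^T\mathbf S\boldsymbol\ell_t\le\sqrt{k_n}\,\delta\,\|\mathbf u_t\|_2.\tag{A.1}$$

The entries of $\Sigma-\mathbf S$ are also at most $\delta$ in absolute value, so

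$$\epsilon_0^{-1}\|\mathbf u_t\|_2^2\le\mathbf u_t^T\Sigma\mathbf u_t\le\mathbf u_t^T\mathbf S\mathbf u_t+\delta\|\mathbf u_t\|_1^2\le\sqrt{k_n}\,\delta\,\|\mathbf u_t\|_2+k_n\delta\,\|\mathbf u_t\|_2^2.$$

As $k_n\delta\le1/(2\epsilon_0)$, this yields

$$\|\mathbf u_t\|_2\le2\epsilon_0\sqrt{k_n}\,\delta.\tag{A.2}$$

By the equality in (A.1), the $t$th diagonal entry of $\widehat{\mathbf D}^{(j)}$ is

$$(\boldsymbol\ell_t+\mathbf u_t)^T\mathbf S(\boldsymbol\ell_t+\mathbf u_t)=\widehat{\mathrm E}_j\,\varepsilon_t^2-\mathbf u_t^T\mathbf S\mathbf u_t.$$

Here $|\widehat{\mathrm E}_j\varepsilon_t^2-\sigma_t^2|\le\delta$, while (A.1) and (A.2) give $0\le\mathbf u_t^T\mathbf S\mathbf u_t\le2\epsilon_0k_n\delta^2\le\delta$. This proves the first bound.

By (2.3), each index $s$ lies in at most $k_n$ of the sets $\mathcal D_{j,1},\ldots,\mathcal D_{j,p}$. For any $\mathbf v\in\mathbb R^p$, the Cauchy–Schwarz inequality and (A.2) thus give

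$$\|(\widehat{\mathbf L}^{(j)}-\mathbf L)\mathbf v\|_2^2=\sum_t(\mathbf u_t^T\mathbf v)^2\le\sum_t\|\mathbf u_t\|_2^2\sum_{s\in\mathcal D_{j,t}}v_s^2\le4\epsilon_0^2k_n\delta^2\cdot k_n\|\mathbf v\|_2^2.$$

This proves the second bound. $\square$

**Proof of Theorem 1.** Since $k_n\ge1$, we have $r\to0$. By Lemma A.1, $k_n\delta=O_P(k_nr)=o_P(1)$, so with probability tending to one Lemma A.2 applies for both $j$. Averaging over $j$ gives

$$\|\widehat{\mathbf L}-\mathbf L\|+\|\widehat{\mathbf D}-\mathbf D\|=O_P(k_nr)=o_P(1).\tag{A.3}$$

By (A3) and (2.1), $\epsilon_0^{-1}\le\boldsymbol\ell_t^T\Sigma\boldsymbol\ell_t=\sigma_t^2\le\mathrm EX_t^2\le\epsilon_0$. Hence $\|\mathbf D^{-1}\|\le\epsilon_0$ and $\|\mathbf L\|^2\le\|\mathbf D\|\,\|\Omega\|\le\epsilon_0^2$. By (A.3), with probability tending to one, $\widehat{\mathbf D}$ is invertible and both $\|\widehat{\mathbf D}^{-1}\|$ and $\|\widehat{\mathbf L}\|$ are at most $2\epsilon_0$. Each term on the right of

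$$\widehat\Omega-\Omega=(\widehat{\mathbf L}-\mathbf L)^T\widehat{\mathbf D}^{-1}\widehat{\mathbf L}+\mathbf L^T\mathbf D^{-1}(\mathbf D-\widehat{\mathbf D})\widehat{\mathbf D}^{-1}\widehat{\mathbf L}+\mathbf L^T\mathbf D^{-1}(\widehat{\mathbf L}-\mathbf L)$$

therefore has norm $O_P(k_nr)$. $\square$

**Remark.** The proof covers two variants of (2.2). Dividing the residual sum of squares by $m-|\mathcal D_{j,t}|$ instead of $m$ changes $\widehat{\mathbf D}$ by $O_P(k_n/n)$ in norm, so (A.3) still holds. One may also use weighted averages over two unequal parts, each of size at least $cn$ for a fixed $c>0$. This only replaces $(M-b)/2$ by $c(M-b)$, for $M>b$, in Lemma A.1.
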